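\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Upper and Lower Bounds on the Running Time of Coordinate-Wise Minimization with Midpoint Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Running Time of Coordinate-Wise Minimization}
\institute{}
\maketitle

\begin{abstract}
Dlask and Werner described a class of linear programs, containing maximum flow, on which all fixed points of coordinate-wise minimization with midpoint updates are optimal. We study how long the method takes. For programs in the class with a non-empty bounded optimal set, we prove geometric convergence at a polynomial rate that does not depend on the weights. This holds in random order if every column has at most four non-zeros, and in a fixed cyclic order for every such program after a near-linear reformulation within the class. Without a reformulation, the order can be decisive. We construct maximum-flow instances with $N$ variables on which random order halves the expected error in $O(N^5)$ updates, while forward and backward sweeps along a certain permutation need $2^{N^{\Omega(1)}}$ updates.
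\end{abstract}

\section{Introduction}

{\em Coordinate-wise minimization\/} repeatedly picks one variable and sets it to a value that is best given the others. If the objective is convex and piecewise affine, the best values often form an interval. The {\em relative interior rule\/}~\cite{WP} asks for an inner point of this interval, and the simplest such choice is the {\em midpoint update\/}. A point at which every variable already satisfies the rule is an {\em interior local minimum\/}. In general, it need not be a global minimum.

Dlask and Werner~\cite{DW} found a class of linear programs whose interior local minima are all global. It contains maximum flow and the dual LP relaxations of vertex cover and Max-2SAT. They ran midpoint updates on large instances with good results, but took convergence as an assumption. Their theorem therefore identifies the fixed points of the method and leaves its complexity open. The difficulty is that many updates do not change the objective, so the objective is a poor measure of progress.

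Published convergence results do not give a polynomial bound. Werner and Pr\r{u}\v{s}a~\cite{WP} prove that bounded iterates approach a set of local minima, without a rate. Vor\'a\v{c}ek and Werner~\cite{VW} prove that a related method reaches an $\varepsilon$-fixed point in $O(1/\varepsilon)$ iterations, with a constant that comes from a potential with exponentially large weights. They also show that midpoint updates can cycle on general linear programs. Polynomial bounds are known for modified methods. Tarlow et al.~\cite{Tarlow} schedule max-product adaptively so that it imitates augmenting paths. Block-coordinate methods also converge geometrically on cut problems once the objective is replaced by a quadratic one~\cite{NJJ,EN,ENV}.

In this paper, we keep both the piecewise-affine objective and the midpoint update. For programs in the class with a non-empty bounded optimal set, we give two polynomial upper bounds. The first concerns random order on programs of small degree, such as flows on 4-connected grids, and its rate is tight. The second is deterministic and covers all degrees, after the columns are split into copies. Thus midpoint updates in a cyclic order, applied to a slightly larger program of the same class, are a polynomial-time algorithm for the whole class.

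We then show that optimality of all fixed points does not by itself make the method fast, even for maximum flow. Suppose the variables are swept alternately forward and backward, as is usual in message passing~\cite{TRWS}. For a suitable network and permutation, the updates that leave the objective unchanged keep the excess away from the deficit for a superpolynomial time. Random order is fast on the same instances. For comparison, the gap between cyclic and random order established for convex quadratics is polynomial~\cite{SunYe}.

We do not settle plain cyclic order on programs that have not been reformulated, nor random order on general programs of large degree. Our bounds also do not compete with those of specialized max-flow algorithms.

\section{The Class and Its Reformulations}\label{sec:class}

We merge the two groups of variables of~\cite{DW} into one vector $z\in\R^N$ and write their program as
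\begin{subequations}\label{eq:lp}
\begin{align}
\min\;\; & f(z)=\sum_{i\in I}\max\{w_i-z_i,0\}+c^Tz+\sum_{j\in[p]}\max\{e_j(z),0\}\\
& l_i\le z_i\le u_i\quad\forall i\in[N],
\end{align}
\end{subequations}
where $e(z)=v+A^Tz$, $A\in\R^{N\times p}$, $I\subseteq[N]$, and the bounds $l_i<u_i$ may be infinite. We call $e_j$ the {\em excess\/} of column~$j$. The number of non-zeros in this column is its {\em degree\/}~$d_j$. Zero rows and columns do not interact with the rest, so we assume there are none.

The program is {\em in the class\/} if
\begin{itemize}
\item $A$ has entries in $\{-1,0,1\}$ and at most two non-zeros in each row,
\item each $c_i$ is an integer or lies outside $[-2,3]$ (if $i\in I$) or outside $[-2,2]$ (if $i\notin I$).
\end{itemize}
By~\cite[Theorems 1 and 2]{DW}, every interior local minimum $z$ of such a program is optimal, and the vector
\begin{equation}\label{eq:dual}
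x_j=\tfrac12\bigl(1+\sign e_j(z)\bigr),\qquad j\in[p],
\end{equation}
extends to an optimal solution of the dual linear program. In applications, $x$ is the half-integral solution of the LP relaxation.

A program in the class is {\em regular\/} if its optimal set is non-empty and bounded. The minimizers along a coordinate then form a non-empty bounded interval, so the midpoint update is defined. Any program in the class with rational data and an optimal solution becomes regular after adding large enough bounds of polynomial encoding length~\cite[Chap.~10]{Schrijver}.

We consider three orders of updates. In {\em random order\/}, each variable to be updated is drawn uniformly and independently. {\em Cyclic order\/} repeats a fixed permutation of the variables, and {\em symmetric order\/} alternates a fixed permutation with its reverse. One pass through a permutation is a {\em sweep\/}.

Our reformulations {\em split\/} the columns. Column $j$ is replaced by $\mu_j\ge d_j$ copies, each with constant term $v_j/\mu_j$, and its non-zeros are placed in distinct copies. The copies are connected by {\em links\/}. A link is a new unbounded variable outside~$I$, with zero cost and entries $+1$ and $-1$ in two copies of the same column. Its midpoint update replaces the two excesses by their mean. The split program is in the class, and minimizing over the links gives back~$f$. Its dual is that of~\eqref{eq:lp}, because the links force $x$ to agree on the copies.

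\begin{example}[path splitting]\label{ex:path}
Take $\mu_j=d_j$ and link the copies in a path. The new program has at most $3N$ variables and all degrees at most~3. It is regular if~\eqref{eq:lp} is: at an optimum, no two copies of a column have excesses of opposite signs, so these excesses are bounded, and together with $z$ they determine the links.
\end{example}

\begin{example}[cube splitting]\label{ex:cube}
A {\em mixer\/} on $2^r$ columns, indexed by $\{0,1\}^r$, has one link for each edge of the cube, listed direction by direction. Updating these links once, in this order or its reverse, replaces all $2^r$ excesses by their mean. This is the dimension exchange method of load balancing~\cite{Cybenko}. Let $\mu_j$ be the power of two with $d_j\le\mu_j<2d_j$, and put two mixers on the copies of each column. The permutation lists all first mixers, then $z_1,\dots,z_N$, then all second mixers. There are $O(N\log N)$ variables in total.
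\end{example}

\section{Main Results}

Below, $\dist$ is the Euclidean distance and the starting point $z^0$ is any feasible point.

\begin{theorem}\label{th:random}
Let \eqref{eq:lp} be regular. Suppose that each column meets at most four rows with two non-zeros and at most four rows with one non-zero. Then the set $Z$ of points fixed by all midpoint updates is non-empty and consists of optimal solutions. After $k$ midpoint updates in random order,
\[
\E\dist(z^k,Z)^2\le 7\Bigl(1-\frac{\gamma}{pN^2}\Bigr)^k\dist(z^0,Z)^2,
\]
where $\gamma>0$ is an absolute constant. Almost surely, $z^k$ converges to a point of~$Z$.
\end{theorem}

By Example~\ref{ex:path}, every regular program meets this degree condition after a reformulation of linear size. Cube splitting removes the need for randomness.

\begin{theorem}\label{th:cyclic}
Let \eqref{eq:lp} be regular, with arbitrary degrees. Apply midpoint updates to its cube splitting in cyclic or symmetric order, with the permutation of Example~\ref{ex:cube}. There is a non-empty closed set $Z$ of optimal solutions of~\eqref{eq:lp} such that the values $z^k$ of the original variables after $k$ sweeps satisfy
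\[
\dist(z^k,Z)^2\le\Bigl(1-\frac{1}{1536\,pN}\Bigr)^k\dist(z^0,Z)^2 .
\]
Moreover, $z^k$ converges to a point of~$Z$.
\end{theorem}

\begin{corollary}\label{co:poly}
Let \eqref{eq:lp} be regular, and let its data and $z^0$ be rational with encoding length~$L$. The method of Theorem~\ref{th:cyclic} reaches objective error $\varepsilon$ in time polynomial in $L$ and $\log(1/\varepsilon)$. After time polynomial in~$L$, thresholding the excesses gives an exact optimal dual vector $x\in\{0,\frac12,1\}^p$. Under the assumptions of Theorem~\ref{th:random}, the same holds for random order with probability at least $1-2^{-L}$.
\end{corollary}

The proofs are in Appendix~\ref{ap:upper}. They follow the familiar pattern of a descent inequality combined with an error bound~\cite{LuoTseng}. The quantity that decreases in Theorem~\ref{th:random} is
\begin{equation}\label{eq:W}
W(z)=\dist(z,Z)^2+\tfrac38\|e(z)-e^*\|^2,
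\end{equation}
where $e^*$ is the excess vector shared by all fixed points. We show that it decreases on average over the choice of the variable.

\begin{example}
The rate in Theorem~\ref{th:random} is tight up to the constant~$\gamma$. Let $p$ columns be joined in a path by $N=p-1$ links. Let $v$ be an eigenvector of the path Laplacian with eigenvalue $\lambda=2-2\cos(\pi/p)\le\pi^2/p^2$. The unique optimum has $e=0$, and $\E\,e(z^k)=(1-\lambda/(2N))^kv$ when $z^0=0$.
\end{example}

For the lower bound, we use maximum flow in the following form. Given a directed graph with supplies $v_j>0$ and demands $v_j<0$ at its nodes, minimize the undelivered supply:
\begin{equation}\label{eq:flow}
\min\Bigl\{\sum_j\max\Bigl\{v_j+\sum_{i\text{ enters }j}z_i-\sum_{i\text{ leaves }j}z_i,\;0\Bigr\}\Bigm| l\le z\le u\Bigr\}.
\end{equation}
Parallel arcs are allowed. With finite bounds, this is a regular program.

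\begin{theorem}\label{th:lower}
For infinitely many $N$, there is an instance of~\eqref{eq:flow} with $N$ variables, finite integer data of $O(N)$ bits each, optimal value $0$ and $f(0)>0$, on which midpoint updates started from $z=0$ behave as follows.
\begin{enumerate}
\item In symmetric order with a suitable permutation, the objective is still at least $f(0)/2$ after $2^{N^{1/30}}$ sweeps.
\item In random order, the expected objective is below $f(0)/2$ after $O(N^5)$ updates.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{ap:lower}. An arc far from its bounds averages the excesses at its ends, so with such arcs alone the excess spreads like heat. A nearly saturated arc behaves differently: it averages the excess of its head with its own residual capacity, and the tail absorbs the difference. Many such arcs with a common tail act as a pump. We build a chain of pumps that keeps the excess geometrically decreasing toward the demand nodes, although arcs of very large capacity lead there.

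\section{Applications}

\subsection{Maximum Flow and Minimum Cut}

The max-flow formulation in~\cite[\S4.3]{DW} has one variable for each arc and one column for each non-terminal node. It is regular, because its objective has bounded sublevel sets. Arcs incident to a terminal give rows with one non-zero. Hence Theorem~\ref{th:random} applies without any change if each non-terminal node is incident to at most four arcs besides its two terminal arcs. This includes 4-connected image grids with one variable per grid edge. On $n$ nodes, the expected distance to $Z$ shrinks by a factor $\varepsilon\le\frac12$ in $O(n^3\log(1/\varepsilon))$ updates.

On a general network with $n$ nodes and $m$ arcs, Theorem~\ref{th:cyclic} gives the same reduction in $O(nm\log(1/\varepsilon))$ sweeps. The links need not be stored, since their only effect is to give each copy the excess $e_j/\mu_j$. A sweep then takes $O(m)$ arithmetic operations.

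\subsection{Vertex Cover and Max-2SAT}

For node weights $\omega_j$, the dual relaxation of vertex cover reads
\[
\min\Bigl\{\sum_{j\in V}\max\Bigl\{\sum_{i\in E,\,i\ni j}z_i-\omega_j,\,0\Bigr\}-\sum_{i\in E}z_i\Bigm| z\ge0\Bigr\}.
\]
The objective is at least $\sum_iz_i-\sum_j\omega_j$, so the program is regular. Theorem~\ref{th:random} covers graphs of maximum degree four, and Theorem~\ref{th:cyclic} covers all graphs. In both cases, Corollary~\ref{co:poly} yields an optimal half-integral cover. The relaxation of weighted partial Max-2SAT is also in the class~\cite[\S4.1]{DW}. If it is feasible, Corollary~\ref{co:poly} applies after bounds are added as in~\S\ref{sec:class}.

\section{Concluding Remarks}

It was stressed in~\cite{DW} that equivalent formulations can have different interior local minima. Our results show that formulations matter even when all interior local minima are global. Symmetric order takes superpolynomial time on the instances of Theorem~\ref{th:lower} and polynomial time on their cube splittings, with the respective permutations.

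The main open case is plain cyclic order without splitting. Our pumps update each nearly saturated arc twice per period, once to move flow and once to return it, so the construction does not carry over. It is also open whether random order needs a degree condition to be polynomial. We made no attempt to optimize the exponent in Theorem~\ref{th:lower}.

\appendix

\section{Details on Midpoint Updates}\label{ap:updates}

We treat both upper bounds together. For Theorem~\ref{th:random}, put $\mu_j=1$. For Theorem~\ref{th:cyclic}, take $\mu_j$ from Example~\ref{ex:cube}. In both cases, $\mu_j\le2d_j$. Let $h_j(z)=e_j(z)/\mu_j$.

In a sweep of the cube splitting, in either direction, a mixer first gives each copy of column $j$ the excess~$h_j(z)$. The original variables then act on disjoint copies, so their updates do not affect each other. Thus, in both settings, the objective restricted to $z_i$ has the {\em moving breakpoints\/}
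\[
z_i-A_{ij}h_j(z),\qquad A_{ij}\ne0,
\]
and also the fixed breakpoint $w_i$ if $i\in I$. Its slope increases by one at each breakpoint, counted with multiplicity. Its leftmost slope does not depend on~$z$.

Sort the breakpoints as $B_1\le\dots\le B_r$, put $B_0=-\infty$ and $B_{r+1}=\infty$, and let $\pi_i$ be the projection onto $[l_i,u_i]$. By the condition on~$c_i$, one of two cases occurs.
\begin{enumerate}
\item The restricted function is strictly monotone for all~$z$. The update then always returns the same bound.
\item For a fixed index $k$, the unconstrained minimizers form the interval $[B_k,B_{k+1}]$. The update returns $\frac12(\pi_i(B_k)+\pi_i(B_{k+1}))$.
\end{enumerate}
Regularity ensures that the returned value is finite. Denote it by~$U_i$, viewed as a function of the moving breakpoints. Away from ties, one breakpoint occupies at most one of the positions $k$ and $k+1$. Therefore,
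\begin{equation}\label{eq:lip}
U_i\text{ is non-decreasing and $\tfrac12$-Lipschitz in each moving breakpoint.}
\end{equation}

Let $t_i(z)=U_i-z_i$ be the step, and let $Z=\{z\mid t(z)=0\}$. In Theorem~\ref{th:random}, an update adds $t_i(z)$ to one coordinate. In Theorem~\ref{th:cyclic}, a sweep replaces $z$ by $z+t(z)$.

\begin{lemma}\label{lm:exists}
The set $Z$ is non-empty and closed, and it consists of optimal solutions.
\end{lemma}
\begin{proof}
Let $z$ be optimal. In the first setting, $z+t(z)/N$ is the mean of the $N$ single-coordinate updates of~$z$, each of which is optimal. In the second, it lies between the optimal points $z$ and $z+t(z)$. So $z\mapsto z+t(z)/N$ maps the compact convex optimal set continuously to itself, and Brouwer's theorem gives a point of~$Z$. The set is closed because $t$ is continuous.

A point of $Z$ is an interior local minimum, either of~\eqref{eq:lp} or, with equalized copies, of the split program. It is optimal by the theorem of~\cite{DW} quoted in~\S\ref{sec:class}. \qed
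\end{proof}

\section{Proofs of the Upper Bounds}\label{ap:upper}

Fix a feasible $z$ and some $z^*\in Z$, and write $h=h(z)$, $h^*=h(z^*)$, $t=t(z)$. For a row $i$ with non-zeros in columns $j$ and~$j'$, put
\[
\Delta_i=z_i-z_i^*,\qquad a_i=-A_{ij}(h_j-h_j^*),\qquad b_i=-A_{ij'}(h_{j'}-h^*_{j'}).
\]
If the row has one non-zero, put $b_i=0$. Since $(A^T\Delta)_j=\mu_j(h_j-h_j^*)$, we have
\begin{equation}\label{eq:sum}
\sum_i\Delta_i(a_i+b_i)=-\sum_j\mu_j(h_j-h_j^*)^2 .
\end{equation}
The moving breakpoints at $z$ and $z^*$ differ by $\Delta_i+a_i$ and $\Delta_i+b_i$. From~\eqref{eq:lip} and $t(z^*)=0$, we get
\begin{equation}\label{eq:modes}
t_i=\tfrac12\theta(\Delta_i+a_i)+\tfrac12\theta'(\Delta_i+b_i)-\Delta_i
\quad\text{for some }\theta,\theta'\in[0,1],
\end{equation}
with $\theta'=0$ if the row has one non-zero. We measure progress by
\[
D=\sum_i(t_i^2+a_i^2+b_i^2)=\|t\|^2+\sum_jd_j(h_j-h_j^*)^2 .
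\]

\subsection{An Inequality for One Variable}

For $\kappa\in\{0,\frac38\}$, define
\[
Q_i=\Delta_i(2t_i-a_i-b_i)+t_i^2+\kappa(t_i^2-2a_it_i)+\kappa(t_i^2-2b_it_i),
\]
where the last term is omitted if the row has one non-zero.

\begin{lemma}\label{lm:local}
For $0<\delta\le\frac18$, we have $Q_i+\delta t_i^2\le(\beta+2\delta)(a_i^2+b_i^2)$. Here $\beta=\frac12$ if $\kappa=0$. If $\kappa=\frac38$, then $\beta=\frac29$ for a row with two non-zeros and $\beta=\frac1{40}$ for a row with one.
\end{lemma}
\begin{proof}
We drop the index~$i$. For fixed $\Delta,a,b$, the left-hand side is convex in~$t$, and $t$ is affine in $(\theta,\theta')$. So it suffices to take $\theta,\theta'\in\{0,1\}$, and by symmetry $\theta\ge\theta'$. Equation~\eqref{eq:modes} gives $t=(a+b)/2$ in the case $(1,1)$, $\Delta=a-2t$ in the case $(1,0)$, and $\Delta=-t$ in the case $(0,0)$. Substituting and completing the square gives $Q=q-\eta(t-t_0)^2$ with the following values.
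\begin{center}
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\kappa$ & non-zeros & $(\theta,\theta')$ & $q$ & $\eta$ & $t_0$\\
\hline
$0$ & 1 or 2 & $(0,0)$, $(1,1)$ & $(a+b)^2/4$ & $1$ & $(a+b)/2$\\
$0$ & 1 or 2 & $(1,0)$ & $(a^2+ab+b^2)/3$ & $3$ & $(2a+b)/3$\\
\hline
$3/8$ & 2 & $(0,0)$, $(1,1)$ & $(a+b)^2/16$ & $1/4$ & $(a+b)/2$\\
$3/8$ & 2 & $(1,0)$ & $(25a^2-14ab+25b^2)/144$ & $9/4$ & $(13a+5b)/18$\\
\hline
$3/8$ & 1 & $(0,0)$ & $a^2/40$ & $5/8$ & $a/5$\\
$3/8$ & 1 & $(1,0)$ & $a^2/168$ & $21/8$ & $13a/21$\\
\hline
\end{tabular}
\end{center}
In every line, $q\le\beta(a^2+b^2)$, $\eta\ge2\delta$ and $t_0^2\le a^2+b^2$. The claim follows from $t^2\le2(t-t_0)^2+2t_0^2$. \qed
\end{proof}

\subsection{An Error Bound}

The next lemma is a standard flow decomposition, carried out on a doubled graph as in~\cite{Hochbaum}. Path decompositions serve a similar purpose in~\cite{ENV}.

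\begin{lemma}\label{lm:route}
For every $y\in\R^N$, there is $g\in\R^N$ with each $g_i$ between $0$ and~$y_i$, such that $A^Tg=A^Ty$ and $\|g\|\le\sqrt p\,\|A^Ty\|_1$.
\end{lemma}
\begin{proof}
Let $r=A^Ty$. After negating some rows, we may assume $y\ge0$. Choose $g$ with $0\le g\le y$ and $A^Tg=r$ that minimizes $\|g\|_1$.

Consider a graph whose $2p+1$ vertices are the origin and the signed unit vectors of~$\R^p$. Each row $i$ of $A$ is a difference $P-P'$ of two vertices. If $g_i>0$, send flow $g_i$ along each of two arcs $P'\to P$ and $-P\to-P'$. The net inflow is $r_j$ at the $j$-th unit vector, $-r_j$ at its negative, and zero at the origin.

The rows along a directed cycle would sum to zero, and subtracting a small multiple of the cycle would decrease $\|g\|_1$. So the flow is acyclic. It decomposes into paths of total value $\|r\|_1$, each with at most $2p$ arcs. Hence $\|g\|_\infty\le\|r\|_1$ and $2\|g\|_1\le2p\|r\|_1$. Now use $\|g\|^2\le\|g\|_\infty\|g\|_1$. \qed
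\end{proof}

\begin{lemma}\label{lm:error}
We have $\dist(z,Z)^2\le192\,pN\,D$.
\end{lemma}
\begin{proof}
Let $\tau_i(\xi)$ be the step that variable $i$ would make from the value $\xi$ if its moving breakpoints were $\xi-A_{ij}h_j^*$. Then $\tau_i(z_i^*)=0$, and~\eqref{eq:lip} gives
\[
|\tau_i(z_i)|\le|t_i|+\tfrac12(|a_i|+|b_i|).
\]
The function $\tau_i$ is continuous and piecewise affine, with slopes in $\{0,-\frac12,-1\}$. Its slope is zero only where $B_k$ and $B_{k+1}$ are both moving and neither is changed by the projection. There, $\tau_i$ equals
\[
\rho_i=-\tfrac12\sum_jA_{ij}h_j^* .
\]

Let $K_i$ be the set of $\xi$ for which $\tau_i(\xi)$ lies between $0$ and~$\rho_i$. It is a closed interval containing~$z_i^*$, and outside it the slope is at most~$-\frac12$. So the projection $\tilde z_i$ of $z_i$ onto $K_i$ satisfies $|\tilde z_i-z_i|\le2|\tau_i(z_i)|$. With $\Lambda=\sum_i(|t_i|+|a_i|+|b_i|)$ and $\mu_j\le2d_j$, we obtain
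\[
\|\tilde z-z\|_1\le2\Lambda,\qquad
\|A^T(\tilde z-z^*)\|_1\le\sum_j\mu_j|h_j-h_j^*|+2\|\tilde z-z\|_1\le6\Lambda .
\]

Apply Lemma~\ref{lm:route} to $y=\tilde z-z^*$ and put $\hat z=\tilde z-g$. Then $h(\hat z)=h^*$. Also $\hat z_i\in K_i$, since $\hat z_i$ lies between $z_i^*$ and~$\tilde z_i$. We claim that $\hat z\in Z$, which means that $\tau_i(\hat z_i)=0$ for all~$i$.

If $\rho_i=0$, this holds by the definition of~$K_i$. If $\rho_i\ne0$, then $z_i^*$ is the only zero of the non-increasing function~$\tau_i$, so $\hat z_i\in K_i$ implies $\rho_i(\hat z_i-z_i^*)\le0$. But
\[
\sum_i\rho_i(\hat z_i-z_i^*)=-\tfrac12(h^*)^TA^T(\hat z-z^*)=0 .
\]
Thus $\hat z_i=z_i^*$ whenever $\rho_i\ne0$, which proves the claim.

Finally, $\|z-\hat z\|\le2\Lambda+6\sqrt p\,\Lambda\le8\sqrt p\,\Lambda$ and $\Lambda^2\le3ND$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{th:random}}

Here $h=e$, and we take $\kappa=\frac38$. Updating variable $i$ adds $t_i$ to~$\Delta_i$. It subtracts $t_i$ from $a_i$, and also from $b_i$ if the row has two non-zeros. So it changes
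\[
\|z-z^*\|^2+\tfrac38\|h-h^*\|^2
\]
by exactly $Q_i+\Delta_i(a_i+b_i)$. Let $\delta=1/2160$. By Lemma~\ref{lm:local} and the degree condition,
\[
\sum_iQ_i+\delta D\le\Bigl(4\cdot\frac29+4\cdot\frac1{40}+8\cdot3\delta\Bigr)\|h-h^*\|^2=\|h-h^*\|^2 .
\]
Together with~\eqref{eq:sum}, this shows that the expected change is at most $-\delta D/N$.

If $z\in Z$, the change is zero, so $D=0$. Thus all points of $Z$ have the same excess vector~$e^*$, and~\eqref{eq:W} is well defined. For general~$z$, choose $z^*$ to be a nearest point of~$Z$. Lemma~\ref{lm:error} gives $W(z)\le193\,pND$. Hence the next iterate $z'$ satisfies
\[
\E\,W(z')\le W(z)-\frac{\delta D}{N}\le\Bigl(1-\frac{\delta}{193\,pN^2}\Bigr)W(z).
\]
Each column has at most eight non-zeros and each row at most two, so $\|e(z)-e^*\|^2\le16\dist(z,Z)^2$. Therefore $\dist(z,Z)^2\le W(z)\le7\dist(z,Z)^2$, and the stated bound follows.

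The map $t$ is Lipschitz and vanishes on~$Z$. So the expected total length of all steps is finite, and the iterates converge almost surely. \qed

\subsection{Proof of Theorem~\ref{th:cyclic}}

Take $\kappa=0$ and $\delta=\frac18$. Since $d_j\le\mu_j$, Lemma~\ref{lm:local} gives
\[
\sum_iQ_i+\tfrac18D\le\tfrac78\sum_jd_j(h_j-h_j^*)^2\le\sum_j\mu_j(h_j-h_j^*)^2 .
\]
By~\eqref{eq:sum},
\[
\|z+t-z^*\|^2-\|z-z^*\|^2=\sum_i\bigl(Q_i+\Delta_i(a_i+b_i)\bigr)\le-\tfrac18D .
\]
Choose $z^*$ nearest to $z$ and apply Lemma~\ref{lm:error} to get the stated rate. As before, the steps are summable and all points of $Z$ share one excess vector~$e^*$. \qed

\subsection{Proof of Corollary~\ref{co:poly}}

We use the standard size bounds for rational polyhedra~\cite[Chap.~10]{Schrijver}. The optimal set is bounded, so $\dist(z^0,Z)\le2^{\mathrm{poly}(L)}$. The Lipschitz constant of $f$ obeys a bound of the same form. Each update adds at most one bit to the common denominator and $O(\log N)$ bits to the magnitudes. This proves the first claim.

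Take $z^*\in Z$. For each variable, fix the order that its breakpoints and bounds have at~$z^*$. Under these weak linear inequalities, $t$ is affine. Adding the equations $t=0$ gives a non-empty polyhedron contained in~$Z$, with a description of polynomial length. It contains a point of polynomial encoding length. Hence each non-zero $e_j^*$ has absolute value at least $2^{-P(L)}$ for a fixed polynomial~$P$.

After polynomially many sweeps, $\|e(z)-e^*\|_\infty<2^{-P(L)-1}$. Comparing the excesses with $\pm2^{-P(L)-1}$ then reveals $\sign e^*$, and~\eqref{eq:dual} gives~$x$. For random order, combine Theorem~\ref{th:random} with Markov's inequality. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{ap:lower}

Let $s$ be a large integer, and put
\[
n=\lfloor1.3^s\rfloor,\qquad M=4^s,\qquad\varepsilon=M^{-5},\qquad\delta=1.4^{-s}.
\]
We will use that $1.6^s/M\le\delta$ and $n\delta\to0$. All constants in $O(\cdot)$ are absolute.

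\subsection{The Network}

Write $S=f(0)$ for the total supply, and let $U=2^nS$. Total supply will equal total demand, so $f=\frac12\|e\|_1$. Since $f$ never increases, all excesses stay at most $S$ in absolute value.

The update of an arc $i$ from node $j$ to node $j'$ adds to its flow the mean of the projections of $e_j$ and $-e_{j'}$ onto $[l_i-z_i,u_i-z_i]$. So each step is at most $S$ in absolute value, and bounds $\pm U$ play no role in the first $2\cdot1.3^n$ sweeps. We use two kinds of arcs.
\begin{itemize}
\item A {\em pipe\/} has bounds $[-U,U]$. Its update replaces $e_j$ and $e_{j'}$ by their mean.
\item A {\em valve\/} has bounds $[-U,u_i]$ and residual capacity $y=u_i-z_i$. Suppose that
\begin{equation}\label{eq:valve}
e_j\ge y\quad\text{and}\quad e_{j'}\ge0 .
\end{equation}
Then its step is $(y-e_{j'})/2$. So $y$ and $e_{j'}$ are replaced by their mean, and $e_j$ changes by the same amount as~$y$.
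\end{itemize}

The network has two halves. The positive half contains {\em reservoirs\/} $1,\dots,n$, each with $M^5-1$ nodes. A {\em contact\/} between a reservoir and one further node is a mixer (Example~\ref{ex:cube}) made of new pipes on these $M^5$ nodes. Suppose all nodes of the reservoir have the same excess~$L$, called its {\em level\/}, and the further node has excess~$X$. After the contact, all of them have excess
\begin{equation}\label{eq:contact}
L+\varepsilon(X-L).
\end{equation}

For each $k\in[n-1]$, there are two more nodes, {\em carrier\/} $k$ and {\em driver\/}~$k$, and $M$ {\em cells\/} $(k,1),\dots,(k,M)$. Each cell has one arc and a {\em content\/}~$y_{k,r}$.
\begin{itemize}
\item For $r\le M/2$, the cell is a new node joined to driver $k$ by a pipe. Its content is the excess of this node.
\item For $r>M/2$, the cell is a valve from carrier $k$ to driver~$k$. Its content is the residual capacity.
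\end{itemize}
Subject to~\eqref{eq:valve}, updating a cell averages its content with the excess of the driver. The row of cells imitates the regenerator of a heat engine: the driver deposits its excess on the way out and collects almost all of it on the way back.

The negative half is a copy of the positive half with all supplies negated and all arcs reversed. For $k\le s$, a {\em cross pipe\/} joins driver $k$ to its copy.

The permutation has three parts, each running through all $k\in[n-1]$.
\begin{enumerate}
\item[I.] A contact of carrier $k$ with reservoir~$k$, and a contact of driver $k$ with reservoir~$k$.
\item[II.] The cells $(k,1),\dots,(k,M)$, in this order.
\item[III.] A contact of carrier $k$ with reservoir $k+1$. Then a contact of driver $k$ with reservoir $k-s$ if $k>s$, or its cross pipe if $k\le s$.
\end{enumerate}
Each arc of the negative half is listed directly after its original. The two arcs always make the same step, so after each such pair the halves have opposite excesses. A cross pipe therefore sets the excess of its driver to zero. It suffices to follow the positive half.

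A {\em period\/} is a forward sweep followed by a backward sweep. Let $L_k$ be the level of reservoir $k$ at the start of a period. Put $L_k=0$ for $k\le0$, and
\[
\sigma_k=\frac{L_k-L_{k-s}}{M+2}.
\]
We choose the supplies and valve capacities so that, initially, $L_k=(M+2)\,3^k2^{n-k}$ for $k\in[n]$, carrier $k$ and driver $k$ have excess~$L_k$, and $y_{k,r}=L_k-(r+1)\sigma_k$. These numbers are positive integers.

All data have $O(n)$ bits. The pipes connect the whole network, so the optimal value is zero. The number of arcs is $N=O(nM^5\log M)$, which is at most $n^{28}$ for large~$s$.

\subsection{The Invariant}

Let $q_k=L_{k+1}/L_k$ for $k\in[n-1]$, and put $q_0=q_n=\frac32$.

\begin{lemma}\label{lm:invariant}
Let $s$ be large enough. At the start of each of the first $1.3^n$ periods, the levels $L_1,\dots,L_n$ are positive, and for all $k\in[n-1]$ and $r\in[M]$:
\begin{enumerate}
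\item[(a)] $|q_k-\frac32|\le(n-k)/(10n)$,
\item[(b)] $|y_{k,r}-L_k+(r+1)\sigma_k|\le(4M^2-r^2)M^{-4}L_k$,
\item[(c)] the excesses of carrier $k$ and driver $k$ are within $\delta L_k$ of~$L_k$.
\end{enumerate}
During these periods, all excesses in the positive half are non-negative, and driver $k$ has excess $O(L_k)$.
\end{lemma}
\begin{proof}
The conditions hold initially. We assume them and follow one period. Throughout, $L_k$ and $\sigma_k$ denote the values at its start. By~(a), $1.4\le q_k\le1.6$. Hence $L_{k-s}\le\delta L_k$, and
\begin{equation}\label{eq:scales}
\tfrac M2\sigma_k=\tfrac12L_k+O(\delta L_k),\qquad
L_k/M\le\delta L_{k-s}\quad\text{if }k>s .
\end{equation}

\paragraph{Forward sweep.}
By~(c) and~\eqref{eq:contact}, part~I changes the level of reservoir $k$ by $O(\varepsilon\delta L_k)$. It leaves carrier $k$ and driver $k$ with excess $L_k+O(\varepsilon L_k)$.

For part~II, assume~\eqref{eq:valve} for now. Consider first the ideal case in which the driver enters with excess exactly $L_k$ and the contents are exactly $L_k-(r+1)\sigma_k$. Then the $r$-th update leaves both the driver and cell $r$ at $L_k-r\sigma_k$.

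The deviations from the ideal case are averaged in the same way. Measure them in units of $M^{-4}L_k$. The driver enters with a deviation of absolute value at most $4M^2-3$. By~(b), induction on~$r$, and the identity
\[
\tfrac12\bigl((r-2)^2+2+r^2\bigr)=(r-1)^2+2,
\]
the deviation after the $r$-th update is at most $4M^2-(r-1)^2-2$ in absolute value.

So each valve adds $\sigma_k+O(M^{-2}L_k)$ to the carrier. The excess of the carrier stays above $L_k-O(\delta L_k)$. By~\eqref{eq:scales}, the valve contents are at most $\frac12L_k+O(\delta L_k)$. The excess of the driver is an average of non-negative numbers. This verifies~\eqref{eq:valve} at each valve in turn.

At the end of part~II, carrier $k$ has excess
\begin{equation}\label{eq:up}
\tfrac32L_k+O(\delta L_k),
\end{equation}
and driver $k$ has excess $L_{k-s}+O(L_k/M)$. If $k>s$, the latter is $L_{k-s}+O(\delta L_{k-s})$ by~\eqref{eq:scales}.

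\paragraph{Turning point.}
Part~III is executed twice. In the first execution, each node that contacts reservoir $j$ has excess $O(L_j)$, so the level changes by $O(\varepsilon L_j)$. The contact with a driver accounts for only $O(\varepsilon\delta L_j)$ of this. The second execution changes the level by $O(\varepsilon^2L_j)$. Afterwards, carrier $k$ has excess $L_{k+1}+O(\varepsilon L_k)$. Driver $k$ has excess $L_{k-s}+O(\varepsilon L_{k-s})$, which is exactly zero for $k\le s$.

\paragraph{Backward sweep.}
In the ideal case, the driver enters part~II with excess $L_{k-s}=L_k-(M+2)\sigma_k$, and the update of cell $r$ restores the value $L_k-(r+1)\sigma_k$. In our units, the driver enters with a deviation of absolute value at most $4M^2-(M+1)^2-4$. By the identity
\[
\tfrac12\bigl((r+1)^2+4+(r-1)^2+2\bigr)=r^2+4,
\]
downward induction on $r$ shows that the new contents satisfy
\begin{equation}\label{eq:margin}
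|y_{k,r}-L_k+(r+1)\sigma_k|\le(4M^2-r^2-4)M^{-4}L_k .
\end{equation}

Each valve now takes $\sigma_k+O(M^{-2}L_k)$ from the carrier. Its excess stays above $0.9L_k-O(\delta L_k)$, so~\eqref{eq:valve} holds again. It ends part~II with excess
\begin{equation}\label{eq:down}
L_{k+1}-\tfrac12L_k+O(\delta L_k),
\end{equation}
and the driver ends it with excess $L_k+O(\delta L_k)$. Part~I completes the period. All excesses have stayed non-negative, and that of driver $k$ has stayed $O(L_k)$.

\paragraph{The new state.}
Reservoir $k$ has met carrier $k-1$ as described by~\eqref{eq:up} and carrier $k$ as described by~\eqref{eq:down}. Its other contacts contribute $O(\varepsilon\delta L_k)$. By~\eqref{eq:contact}, its new level is
\[
L_k'=L_k+\varepsilon\bigl(L_{k+1}-\tfrac32L_k\bigr)+\varepsilon\bigl(\tfrac32L_{k-1}-L_k\bigr)+O(\varepsilon\delta L_k).
\]
The first bracket is absent for $k=n$ and the second for $k=1$. With our choice of $q_0$ and~$q_n$, all cases read
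\begin{equation}\label{eq:level}
\frac{L_k'}{L_k}=1+\varepsilon\Bigl(q_k-\frac52+\frac{3}{2q_{k-1}}\Bigr)+O(\varepsilon\delta).
\end{equation}

In particular, $L_k'=(1+O(\varepsilon))L_k>0$. After their last contacts, carrier $k$ and driver $k$ are within $O(\varepsilon L_k)$ of~$L_k'$, which gives~(c). Passing to the new levels changes each side of~(b) by $O(M^{-5}L_k)$. The margin $4M^{-4}L_k$ in~\eqref{eq:margin} covers this change, which gives~(b).

For~(a), divide two consecutive instances of~\eqref{eq:level} to obtain
\[
q_k'=q_k+\varepsilon q_k\bigl((q_{k+1}-q_k)+\nu_k(q_{k-1}-q_k)\bigr)+O(\varepsilon\delta),
\qquad \nu_k=\frac{3}{2q_kq_{k-1}}<0.8 .
\]
Up to the error term, $q_k'$ is a convex combination of $q_{k-1}$, $q_k$ and $q_{k+1}$. Since (a) also holds for the indices $0$ and~$n$, we get
\[
\Bigl|q_k'-\frac32\Bigr|\le\frac{n-k}{10n}-\frac{\varepsilon q_k(1-\nu_k)}{10n}+O(\varepsilon\delta).
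\]
As $n\delta\to0$, the negative term outweighs the error for large~$s$. This gives~(a). \qed
\end{proof}

\subsection{Symmetric Order}

By Lemma~\ref{lm:invariant}, the objective equals the total excess of the positive half. Only the cross pipes change this total. In one period, they remove at most
\[
O(L_1+\dots+L_s)=O(1.4^{s-n}L_n)=O(1.4^{s-n}S).
\]
Since $s=O(\log n)$, the loss over $1.3^n$ periods is $o(S)$. Finally, $N\le n^{28}$ gives $1.3^n\ge2^{N^{1/30}}$ for large~$s$. This proves the first claim.

\subsection{Random Order}

Define a flow $z^*$ as follows. Put each valve at distance $2S$ below its upper bound, and cancel all excesses along a spanning tree of pipes. Then $e(z^*)=0$ and $|z_i^*|\le3NS$. For large~$s$, every $z_i^*$ is at distance at least $2S$ from both of its bounds. Let
\[
V(z)=\|z-z^*\|^2+\tfrac12\|e(z)\|^2,
\]
so that $V(0)=O(N^3S^2)$.

In the notation of Appendix~\ref{ap:upper}, with $\mu_j=1$ and $h^*=0$, updating arc $i$ changes $V$ by
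\[
\Delta_i(a_i+b_i)+(\Delta_i+t_i)(2t_i-a_i-b_i),
\]
where $|a_i|,|b_i|,|t_i|\le S$. The factor $2t_i-a_i-b_i$ is zero unless a breakpoint is projected onto a bound, in which case $z_i$ is within $S$ of that bound. At the upper bound, this factor is negative and $\Delta_i\ge S$. At the lower bound, it is positive and $\Delta_i\le-S$. So the second term is never positive.

By~\eqref{eq:sum}, a random update decreases $V$ in expectation by at least $\|e\|^2/N\ge4f^2/(pN)$. The objective never increases and $p\le N+1$. Summing over $k$ updates gives
\[
\E f(z^k)^2\le\frac{pN\,V(0)}{4k}=O(N^5S^2/k),
\]
which proves the second claim. \qed

\end{document}
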